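# PLUG-IN CONSTRAINED REINFORCEMENT LEARNING WITHOUT PERTURBATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the sample complexity of solving an empirical finite-horizon constrained MDP exactly, with no perturbation and with lexicographic tie-breaking. For $d$ constraints it is $\tilde\Theta(dSAH^4/\epsilon^2)$, with an extra factor $\zeta^{-2}$ for zero violation. The plain plug-in method is therefore minimax optimal for every fixed $d$, although two constraints already give its value functions an exponential covering number. The factor $d$ arises because each Lagrange multiplier can memorize about $H$ bits of the sample. A small reward perturbation of size $\sigma$ reduces this to $\min\{H,\log(1/\sigma)\}$ bits, and we give matching bounds for this trade-off. The lower bounds apply when $S$ and $A$ are at least polynomial in $dH$.

## 1 INTRODUCTION

How many simulator calls are needed to find a good policy? For a Markov decision process (MDP) with $S$ states, $A$ actions and $H$ time-dependent layers, accuracy $\epsilon$ takes $\tilde\Theta(SAH^4/\epsilon^2)$ calls (see Li et al., 2022). The **plug-in approach** estimates the model and plans in the estimate. It is optimal for unconstrained problems, including discounted ones (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2024).

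Constraints make this approach harder to justify. In a constrained MDP (CMDP), a shared budget lets late decisions depend on sampling noise in early transitions. Anonymous (n.d.) recently obtained the rate $\tilde O(SAH^4/(\epsilon^2\zeta^2))$ for one constraint by randomly perturbing the empirical model. (We read $\zeta$ as a lower bound on the Slater number, as the last step of their proof requires up to a constant.) Their key observation is that the Lagrangian value functions form a chain, and so have a polynomial cover. They regard the perturbation as necessary, and they leave multiple constraints open.

We show that no perturbation is needed. It suffices to break ties by a fixed rule and to act greedily at states that the empirical solution never reaches. This holds for any number of constraints, and we determine its cost. Our contributions are as follows.

- **Optimality of the plain plug-in method.** A deterministically selected exact optimum of the unmodified empirical CMDP needs $\tilde O(dSAH^4/\epsilon^2)$ samples, for every $\epsilon\in(0,H]$.
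- **A matching lower bound.** We construct CMDPs in which *every* empirical optimum overfits, so no choice of exact solver removes the factor $d$. The construction also rules out a polynomial cover for $d=2$.
- **The effect of perturbation.** A perturbation of size $\sigma$ replaces the factor $d$ by $1+d\min\{H,\ln(1/\sigma)\}/H$. This is tight once $\ln(1/\sigma)$ is at least polylogarithmic.

Let $N$ be the number of samples per triple $(s,a,h)$, so that $SAHN$ samples are used in total. Put $\beta(\sigma)=\min\{H,\ln(1/\sigma)\}$ and $\beta(0)=H$. The symbols $c_0,c_1,\dots$ denote positive absolute constants.

**Theorem 1.** *Consider a feasible CMDP with $d$ constraints, and let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Run Algorithm 1 in relaxed mode with $\zeta=1$, or in strict mode with any $\zeta\in(0,1]$ not exceeding the Slater number. If $0\le\sigma\le\epsilon\zeta/(6H)$ and*
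$$N\ge c_0\,\frac{H^2\,(H+d\,\beta(\sigma))}{\epsilon^2\zeta^2}\,\ln\frac{SAHd}{\delta},$$
*then with probability at least $1-\delta$ the output is $\epsilon$-optimal in relaxed mode and $\epsilon$-strictly-optimal in strict mode.*

**Theorem 2.** *Let $d,N\ge2$ and $c_1\ln N\le\beta\le\min\{H,N/d\}$. Let $S\ge c_1dH$ and $A/\ln^2A\ge c_1dH^2$. There is a CMDP with $d$ constraints, deterministic rewards and costs, and Slater number at least $1/20$, for which the following holds with probability at least $3/4$. Every policy that satisfies the empirical constraints, and has empirical reward within $N^{-\beta}$ of the empirical optimum, violates a true constraint by at least*
$$c_2H\sqrt{\frac{d\beta}{N\ln N}}.$$

Taking $\beta=H$ shows that exact solvers need $N=\tilde\Omega(dH^3/\epsilon^2)$. Corollary 1 extends this to both modes and to positive $\sigma$.

**Organization.** Section 2 defines the problem. Section 3 gives the algorithm and the main ideas, and Section 4 proves both theorems.

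### 1.1 Related Works

**Constrained MDPs.** Estimating the whole kernel gives bounds quadratic in $S$ (HasanzadeZonuzy et al., 2021). Vaswani et al. (2022) obtain minimax rates for one discounted constraint with a specific primal-dual method. We borrow their grid of multipliers and their shifted thresholds. The multi-constraint bounds of Miryoosefi & Jin (2022) and Buckley et al. (2025) also use specialized algorithms, and grow at least linearly in $\min\{d,S\}$. Wang (2026) obtains logarithmic dependence on the number of objectives for linear scalarizations. That guarantee concerns a weighted sum of returns, whereas feasibility requires control of each return.

**Plug-in analysis.** Using reward noise to separate actions is due to Li et al. (2024). Our Lemma 1 extends and derandomizes the tie lemma of Anonymous (n.d.). Concentrating an error summed over layers appears in Yin et al. (2021), and Zhang et al. (2024) combine it with an exponentially large union bound. Chen & Zhang (2026) use an exponential moment to evaluate policies that are independent of the evaluation data.

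**Tools from elsewhere.** Counting sign patterns layer by layer, and extracting bits from a real parameter, come from neural network theory (Bartlett et al., 1998). We also use the sawtooth approximation of a parabola (Yarotsky, 2017) and the fair-coin trick of von Neumann (1951). Feldman (2016) proves related failures of empirical risk minimization in convex optimization.

## 2 Preliminaries

**Constrained MDPs.** A CMDP has $S\ge2$ states, $A\ge2$ actions, horizon $H$, an initial state $s_{\rm ini}$ and a kernel $P=\{P_{s,a,h}\}$. Its mean reward $R$ and its $d\ge1$ mean costs $C^1,\dots,C^d$ lie in $[0,1]^{SAH}$. Policies are Markov and may be randomized. For $X\in\mathbb R^{SAH}$, let $V^\pi(X)$ be the expected sum of $X$ along a trajectory of $\pi$. The problem is
$$V^*=\max_\pi V^\pi(R)\quad\text{s.t.}\quad V^\pi(C^i)\le B_i\ \text{ for all } i.\tag{1}$$
Its *Slater number* is $\max_\pi\min_i(B_i-V^\pi(C^i))/H$.

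**The learning problem.** A query at $(s,a,h)$ returns a next state, a reward and $d$ costs. The reward and costs lie in $[0,1]$, and different queries are independent. From $N$ queries per triple we form the empirical kernel $\hat P$ and the empirical means $\hat R,\hat C^i$.

A policy with $V^\pi(R)\ge V^*-\epsilon$ is *$\epsilon$-optimal* if it violates each constraint by at most $\epsilon$. It is *$\epsilon$-strictly-optimal* if it violates none.

**Notations.** We call $(s,h)$ a *pair*. Values, Q-values and occupancy measures under $\hat P$ are written $\hat V^\pi,\hat Q^\pi,\hat\mu^\pi$. The unconstrained optimal values are $\hat V^*,\hat Q^*$. Define
$$\mathrm{gap}_X(s,a,h)=\hat V_h^*(X,s)-\hat Q_h^*(X,s,a).$$
The *greedy policy* for $X$ plays the first zero-gap action at every pair. We write $\mathbb V(p,v)$ for the variance of $v$ under $p$, and $\|x\|$ for the distance from $x\in\mathbb R$ to the nearest integer. Finally, $\iota=\ln(SAHd/\delta)$.

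## 3 Algorithm and Technique Overview

### 3.1 Algorithm Description

**Linear programming.** Maximizing $\hat V^\pi(X)$ subject to $\hat V^\pi(\hat C^i)\le B'_i$ is a linear program (LP) in the occupancy measure (Altman, 1999). Put
$$X_\lambda=X-\sum_i\lambda_i\hat C^i,\qquad \Gamma(\lambda)=\hat V^*(X_\lambda)+\lambda^\top B'.$$
The dual function $\Gamma$ is convex. If the LP is feasible, the minimum of $\Gamma$ over $\lambda\ge0$ is attained and equals the LP value. Telescoping the gaps along a trajectory gives, for every $\pi$,
$$\Gamma(\lambda)-\hat V^\pi(X)=\sum_{s,a,h}\hat\mu^\pi_{s,a,h}\,\mathrm{gap}_{X_\lambda}(s,a,h)+\sum_i\lambda_i\big(B'_i-\hat V^\pi(\hat C^i)\big).\tag{2}$$

**The lexicographic rule.** Number the triples in a fixed order and let $\varsigma(\eta)=(\eta,\eta^2,\dots,\eta^{SAH})$. The LP has finitely many vertices. Hence, for all sufficiently small $\eta>0$, its optimum for $\hat R+\varsigma(\eta)$ is the lexicographically largest *exact* optimum for $\hat R$. This is the classical device of Dantzig et al. (1955).

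We call $\eta$ *infinitesimal* if it has this property and avoids the finitely many exceptions in Lemma 1. Its value may depend on the data.

> **Algorithm 1: Plug-in Linear Programming**
>
> **Input:** $N,\epsilon,\zeta$, a mode, and a perturbation level $\sigma\ge0$. The plain method is $\sigma=0$.
>
> 1. Query every triple $N$ times and form $\hat P,\hat R,\hat C^1,\dots,\hat C^d$.
> 2. Let $\epsilon_0=\epsilon\zeta/6$. Set $B'_i=B_i+2\epsilon_0$ in relaxed mode and $B'_i=B_i-\epsilon_0$ in strict mode.
> 3. If $\sigma=0$, let $\varsigma=\varsigma(\eta)$ with $\eta$ infinitesimal. Otherwise draw the entries of $\varsigma$ independently and uniformly from $[0,\sigma]$.
> 4. Use any solver to find an optimal occupancy measure $\mu$ and optimal multipliers $\lambda$ for the reward $\tilde R=\hat R+\varsigma$.
> 5. Return $\hat\pi$ with $\hat\pi_h(a|s)\propto\mu_{s,a,h}$. At pairs of zero occupancy, play the greedy action for $\tilde R_\lambda$.

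By (2) and step 5, $\hat\pi$ plays only zero-gap actions for $\tilde R_\lambda$, at every pair. Its empirical reward under $\hat R$ is within $H\sigma$ of the LP optimum.

### 3.2 Technique Summary

**Why covering fails.** With one constraint, the cost-to-go is monotone in the multiplier. The policy itself can oscillate rapidly, and a second cost function can detect this.

**Example 1.** For $\lambda\in[0,1]$, let $x_0=2\lambda-1$ and $x_{t+1}=2|x_t|-1$. By induction, $x_{t+1}=1-4\|2^t\lambda\|$. Define
$$f_t=x_0^2-4^{-t}(x_t-1)^2,\qquad g_t=x_0^2-4^{-t}(x_t+1)^2.$$
These functions take values in $[-4,1]$, with $f_0=4\lambda-3$ and $g_0=1-4\lambda$. Substitution gives
$$f_{t+1}=\max\{f_t,g_t\},\qquad g_{t+1}=\tfrac12(f_t+g_t)+4^{-t},\tag{3}$$
$$f_{t+1}-g_{t+1}=4^{-t}\big(1-4\|2^t\lambda\|\big),\qquad |g_t-(2\lambda-1)^2|\le4^{1-t}.\tag{4}$$

A maximum is a choice of action and an average is a fair coin. So (3) is a Bellman recursion with two states per layer. By (4), choosing between these two states reads a digit of $\lambda$. States that make this choice at different depths realize exponentially many action patterns.

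**Why the method still works.** Once its later layers are fixed, a greedy policy has only $(SAH)^{O(d)}$ possible decision rules at the current layer. It can therefore be named with $\tilde O(dH)$ bits, in such a way that each name defines a policy computed backward in time.

For such a policy, we bound the total error by $O\big(H\sqrt{(H\ln A+\ln(1/\delta))/N}\big)$. The confidence term is *added* to $H$, so $H$ bits of selection cost only a constant factor. Applying Bernstein's inequality to each triple separately would multiply the two terms.

**Why the bound is tight.** The second part of (4) lets us make the dual function nearly a parabola. We tilt it so that the digits of its minimizer are the sample counts of one transition. The first part of (4) then lets each successor state read its own count, and incur cost exactly when it was undersampled.

This requires exact arithmetic in an *estimated* model. We obtain it from many copies of a rare transition, whose largest count is exactly one with high probability.

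## 4 Analysis

### 4.1 Basic Properties of Lagrangian Planning

A pair is *tied* for $X$ if it has two zero-gap actions.

**Lemma 1.** *Fix the data. For Lebesgue-almost every $\varsigma$, and for $\varsigma=\varsigma(\eta)$ with all but finitely many $\eta$, the following holds: for every $\lambda\in\mathbb R^d$, at most $d$ pairs are tied for $(\hat R+\varsigma)_\lambda$.*

*Proof.* Fix a deterministic policy $\pi$ and $d+1$ distinct triples that it does not play. To each such triple $z=(s,a,h)$ associate the linear functional
$$\phi_z(X)=\hat Q^\pi_h(X,s,a)-\hat V^\pi_h(X,s).$$
It has coefficient one on $X_z$ and zero on every other triple not played by $\pi$. So these $d+1$ functionals are linearly independent. Fix a nonzero combination $\phi$ of them that vanishes on $\hat C^1,\dots,\hat C^d$. Over all choices of $\pi$ and triples, this gives finitely many nonzero functionals $\phi$.

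Suppose $d+1$ pairs are tied for some $\lambda$. Take $\pi$ to be greedy, and take another zero-gap action at each of these pairs. The corresponding $\phi_z$ all vanish on $(\hat R+\varsigma)_\lambda$, so $\phi(\hat R)+\phi(\varsigma)=0$. This defines a hyperplane in $\varsigma$. For $\varsigma=\varsigma(\eta)$, it is a nonconstant polynomial equation in $\eta$. □

Let $\mathcal F_h$ be generated by the samples at layers $h,\dots,H$, together with $\varsigma$ when $\sigma>0$.

**Definition 1.** A random policy is *adapted* if $\pi_h$ is $\mathcal F_h$-measurable for every $h$.

The output $\hat\pi$ need not be adapted, because $\lambda$ and $\eta$ depend on all layers. The next two lemmas place it near a list of adapted policies.

**Lemma 2.** *Let $M=(50S^2A^3H)^{d+1}$. There are $M^H$ adapted policies that, for every realization of the data, include the greedy policy for $\tilde R_\lambda$ for every $\lambda\in\mathbb R^d$ and, when $\sigma=0$, every $\eta\in\mathbb R$.*

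*Proof.* Write $w=(\eta,\lambda)$ and $X(w)=\tilde R_\lambda$, ignoring $\eta$ if $\sigma>0$. For $j\in\{1,\dots,M\}^H$ we define $\pi^j$ backward in time.

Suppose its layers after $h$ are defined and adapted, and call this tail $\tau$. Each $\hat Q_h^\tau(X(w),s,a)$ is a polynomial in $w$ of degree at most $SAH$, with $\mathcal F_h$-measurable coefficients. Consider the decision rule that picks the first maximizing action at each state. It is determined by the signs of at most $SA^2$ differences of these polynomials.

By Lemma 6, at most $M$ rules occur as $w$ varies. List them in a fixed order, repeating the last if necessary, and let $\pi^j_h$ be entry $j_h$. This rule is $\mathcal F_h$-measurable.

If $\tau$ is the tail of the greedy policy for $X(w)$, then $\hat Q^\tau_h(X(w),\cdot)=\hat Q^*_h(X(w),\cdot)$. So the greedy rule at layer $h$ is on the list. By backward induction, the greedy policy equals some $\pi^j$. □

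**Lemma 3.** *Let $0<\sigma\le1$ and $\Delta=\delta\sigma^3/(9dH(SA^2H)^2)$. There are at most $(9dH/(\sigma\Delta))^d$ adapted policies such that the following holds with probability at least $1-\delta$. If $\lambda\in[0,2/\sigma]^d$ and a policy plays only actions of gap at most $\Delta/2$ for $\tilde R_\lambda$, then it agrees with one of these policies outside at most $2d$ pairs.*

*Proof.* Take the greedy policies for $\tilde R_{\lambda'}$, with $\lambda'$ on a grid of spacing $\Delta/(4dH)$ in $[0,2/\sigma]^d$. They are adapted, and their number is as claimed.

Rounding $\lambda$ down to a grid point $\lambda'$ changes every gap by at most $\Delta/2$. Call a pair *close* for $\lambda'$ if two of its actions have $\hat Q^*$-values within $\Delta$. At every other pair, the given policy plays the greedy action for $\lambda'$.

Fix the data and $\lambda'$, and reveal $\varsigma$ pair by pair from the last layer backward. Given what has already been revealed, each pair is close with probability at most $A^2\Delta/\sigma$. So $2d$ or more pairs are close with probability at most $(SA^2H\Delta/\sigma)^{2d}$. The union bound over the grid is at most $\delta^d\le\delta$. □

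### 4.2 Sample Complexity Bounds (Proof of Theorem 1)

**Lemma 4.** *Let $\pi$ be adapted and let $X\in[0,1]^{SAH}$ be fixed. With probability at least $1-\delta$,*
$$|\hat V^\pi(X)-V^\pi(X)|\le6H\sqrt{\frac{H\ln(2A)+\ln(1/\delta)}{N}}.$$

*Proof.* Put $I=H\ln(2A)+\ln(1/\delta)$. The claim is trivial if $I>N/8$. Otherwise set $\theta=\sqrt{NI/2}/H$, so that $\theta\le N/(4H)$.

Let $U_h=\hat V^\pi_h(X,\cdot)$. For $z=(s,a,h)$ define
$$e_z=|(\hat P_z-P_z)^\top U_{h+1}|,\qquad v_z=\mathbb V(P_z,U_{h+1}),\qquad y_z=\theta e_z-\theta^2v_z/N.$$
The vector $U_{h+1}\in[0,H]^S$ is $\mathcal F_{h+1}$-measurable, and the samples at layer $h$ are independent of $\mathcal F_{h+1}$. Apply $\exp(x)\le1+x+x^2$, valid for $|x|\le1$, to each centered sample and to both signs. This gives
$$\mathbb E[\exp(y_z)\mid\mathcal F_{h+1}]\le2.$$

Set $Y_{H+1}=0$ and $Y_h(s)=\sum_a\pi_h(a|s)\,(y_{s,a,h}+P_{s,a,h}^\top Y_{h+1})$. Then $Y_h$ is $\mathcal F_h$-measurable. By Jensen's inequality and $\pi_h(a|s)\le1$,
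$$\exp(Y_h(s))\le\sum_a\exp(y_{s,a,h})\sum_{s'}P_{s,a,h}(s')\exp(Y_{h+1}(s')).$$
Conditioning on $\mathcal F_{h+1}$ and iterating gives $\mathbb E\exp(Y_1(s_{\rm ini}))\le(2A)^H$.

With the data held fixed, let $E=V^\pi(e)$ and $W=V^\pi(v)$. Then $Y_1(s_{\rm ini})=\theta E-\theta^2W/N$. By Markov's inequality, with probability at least $1-\delta$,
$$E\le I/\theta+\theta W/N.\tag{5}$$

To bound $W$, let $z_h=(s_h,a_h,h)$ be a trajectory of $\pi$ under $P$, and put $Q_h=X_{z_h}+\hat P_{z_h}^\top U_{h+1}\in[0,H]$. Jensen's inequality gives $\mathbb E_{\pi,P}U_h(s_h)^2\le\mathbb E_{\pi,P}Q_h^2$. Since $U_{H+1}=0$,
$$\begin{aligned}W&=\mathbb E_{\pi,P}\sum_h\big[U_{h+1}(s_{h+1})^2-(P_{z_h}^\top U_{h+1})^2\big]\\&\le\mathbb E_{\pi,P}\sum_h\big[Q_h^2-(P_{z_h}^\top U_{h+1})^2\big]\le2H(H+E).\end{aligned}$$
Substituting in (5) and using $2\theta H/N\le1/2$ gives
$$E\le2I/\theta+4\theta H^2/N\le6H\sqrt{I/N}.$$
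Finally, $\hat V^\pi(X)-V^\pi(X)=\mathbb E_{\pi,P}\sum_h(\hat P_{z_h}-P_{z_h})^\top U_{h+1}$, which is at most $E$ in absolute value. □

**Concentration event.** If $\beta(\sigma)=H$, take the list from Lemma 2 and set $u=d$. Otherwise take the list from Lemma 3 and set $u=2d$. Add to the list an optimal policy $\pi^*$ of (1) and a policy $\pi^\circ$ attaining the Slater number.

An *edit* prescribes fixed actions at no more than $u$ fixed pairs. There are at most $(2SAH)^u$ edits, and editing preserves adaptedness. The logarithm of the number of edited policies is $O(d\beta(\sigma)\iota)$.

Apply Lemma 4 to all edited policies and all $X\in\{R,C^1,\dots,C^d\}$, and apply Hoeffding's inequality to the entries of $\hat X-X$. For large $c_0$, with probability at least $1-\delta$,
$$|\hat V^\pi(\hat X)-V^\pi(X)|\le\epsilon_0\tag{6}$$
holds for all these $\pi$ and $X$.

The bound extends to every policy that agrees with a listed one outside at most $u$ pairs. Indeed, a trajectory meets each pair at most once, so the actions at those pairs can be drawn in advance. The value is then an average over edited policies, with the same weights in both models.

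From now on assume (6). Assume also the event of Lemma 1 or Lemma 3, according to the list chosen.

**An empirically feasible comparator.** Let $t=0$ in relaxed mode and $t=\epsilon/(2H)$ in strict mode. In the latter case $t\zeta H=3\epsilon_0$. Let $\bar\pi$ have empirical occupancy measure $(1-t)\hat\mu^{\pi^*}+t\hat\mu^{\pi^\circ}$. In both modes, (6) gives
$$\hat V^{\bar\pi}(\hat C^i)\le B'_i-\epsilon_0,\qquad\hat V^{\bar\pi}(\hat R)\ge V^*-\epsilon/2-\epsilon_0.$$
In particular the LP is feasible. If $\sigma>0$, applying (2) to $\bar\pi$ gives $\epsilon_0\|\lambda\|_1\le\Gamma(\lambda)\le2H$. Since $H\sigma\le\epsilon_0$, it follows that $\lambda\in[0,2/\sigma]^d$.

**The output policy.** Recall that $\hat\pi$ plays only zero-gap actions. By Lemmas 1 and 2, or by Lemma 3, it agrees with a listed policy outside at most $u$ pairs. So it satisfies (6), and
$$V^{\hat\pi}(R)\ge\hat V^{\bar\pi}(\hat R)-H\sigma-\epsilon_0\ge V^*-\epsilon/2-3\epsilon_0\ge V^*-\epsilon.$$
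Also $V^{\hat\pi}(C^i)\le B'_i+\epsilon_0$. The right side is $B_i+\epsilon/2$ in relaxed mode and $B_i$ in strict mode. Replacing $\delta$ by $\delta/2$ proves Theorem 1. □

For $\sigma=0$, the event (6) does not involve the thresholds. It therefore controls the evaluation error even when the thresholds are tuned on the same data.

### 4.3 The Lower Bound (Proof of Theorem 2)

**Definition 2.** A *circuit* of depth $D$ and width $W$ has at most $W$ nodes at each level $0,\dots,D$. Each node is a function $[0,1]^k\to[-4,4]$.

- A node at level $0$ is $\alpha+\alpha'\lambda_i$, with $|\alpha|,|\alpha'|\le4$.
- A node at level $t+1$ is $\max\{v,v'\}$ or $(v+v')/2+\alpha$, where $v,v'$ are at level $t$ and $\alpha\in[0,1]$.

One node at level $D$ is the output.

**Lemma 5.** *Let $F$ be the output of such a circuit. Let $A\ge8$, $N\ge2$, $L\ge5D+1$ and $0<\kappa\le N^{-D}/64$. There is an $L$-layer MDP with one initial state and at most $9W$ states per layer, with these properties.*

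1. *Its reward $r$ and costs $c^1,\dots,c^k$ are deterministic and lie in $[-1/8,1/8]$. At most one step of any trajectory has a nonzero cost.*
2. *With probability at least $1-6WD\ln^2A/A$, we have $\hat V^*(r-\sum_i\lambda_ic^i)=\kappa F(\lambda)$ for all $\lambda\in[0,1]^k$.*

We call this MDP a *gadget for $\kappa F$*. The proof is in Appendix C.1.

**Parameters.** Let $k$ be the largest power of two not exceeding $d-1$. Set
$$b=\lceil\log_2(16N+16)\rceil,\qquad m=\lfloor\beta/(100b)\rfloor,\qquad K=km,\qquad T=bm,\qquad L=\lfloor H/6\rfloor,$$
$$D=T+\log_2k+3,\qquad D'=D+\log_2k,\qquad\kappa=N^{-D'}/64,\qquad\kappa'=4^{-D}\kappa,\qquad\rho=1/(2k).$$
Appendix A collects the inequalities among them that we use. We name the constraints $C^0,C^1,\dots,C^k$. Any remaining constraints have cost zero and threshold $H$.

**The encoding.** One transition will have $K$ equally likely outcomes $(i,j)$, with $i\le k$ and $j\le m$. Let $n_{ij}$ be their sample counts. Call $(i,j)$ *undersampled* if $n_{ij}<N/K$. Define
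$$e_{ij}=2^{b-2}+4\big(n_{ij}-\lceil N/K\rceil\big)+2,\qquad y_i=\sum_{j=1}^m2^{-bj}e_{ij}.$$
Each $e_{ij}$ is an integer in $[6,2^{b-1}-6]$. It is at most $2^{b-2}-2$ if $(i,j)$ is undersampled, and at least $2^{b-2}+2$ otherwise. Also
$$y_i=y^0+4\sum_j2^{-bj}n_{ij}$$
for a nonrandom $y^0\in(0,1/2)$.

**The instance.** A trajectory passes through four parts in order.

1. *Slack, $3L$ layers.* Each layer has one state, with a *marked* action and an unmarked action.
2. *Parabola, $L$ layers.* This is a gadget for $\frac\kappa k\sum_ig_D(\lambda_i)$. Its circuit is (3) followed by a binary averaging tree, and has depth $D'$ and width $2k$.
3. *Source, one layer.* All trajectories meet at one state. Its first action moves uniformly to the $K$ states $(i,j)$. Every other action *quits* to an absorbing dead state.
4. *Readout, $L+1$ layers.* Let $t_j=b(j-1)+1$. At $(i,j)$, action $+$ enters a private gadget for $\kappa'f_{t_j}(\lambda_i)$, all of whose $L$ steps are marked. Action $-$ enters a private unmarked gadget for $\kappa'g_{t_j}(\lambda_i)$. Both actions have costs
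$$c^{i'}=\frac\kappa k\big(8y^0-4+32N2^{-bj}\,\mathbb I[i'=i]\big),\qquad i'\le k.$$

The trajectory then idles until layer $H$. Unspecified values of $r$ and $c^i$ are zero. Deterministic actions are duplicated to reach $A$ actions, and unused states are dead. The costs in part 4 have magnitude at most $6\kappa/k$, and the empirical mean of $c^i$ there is $\frac\kappa k(8y_i-4)$.

Dead states have zero reward and costs. At all other states set
$$C^0=\tfrac12\mathbb I[\text{marked}],\qquad C^i=\tfrac14+c^i,\qquad R=\tfrac14+C^0+\rho r.$$
These lie in $[0,1]$. The thresholds are $B_0=L$ and $B_i=H/4$.

A policy that marks nothing and quits has zero cost $C^0$. Its other costs are at most $L+3/8\le H/5$, in both models. So the Slater number is at least $1/20$, and the empirical LP is feasible.

**The good event.** Let $\mathrm{TV}=\frac12\sum_{i,j}|n_{ij}/N-1/K|$. By Lemmas 5 and 7 and Appendix A, with probability at least $3/4$ all gadgets are exact, every $n_{ij}\ge1$, and $\mathrm{TV}\ge\frac1{12}\sqrt{K/N}$. We work on this event.

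**Step 1: the multipliers store the counts.** Give $C^0$ the multiplier $1$ and $C^i$ the multiplier $\rho\lambda_i$, where $\lambda\in[0,1]^k$. Away from dead states, the Lagrangian reward is
$$\tfrac14\Big(1-\rho\sum_i\lambda_i\Big)+\rho\Big(r-\sum_i\lambda_ic^i\Big).$$
The first term is at least $1/8$, so quitting has gap at least $(H-4L-1)/8-1\ge1$. Adding the values of the four parts gives $\Gamma(1,\rho\lambda)=H/4+L+\rho\Phi(\lambda)$, where
$$\Phi(\lambda)=\frac\kappa k\sum_i\big(g_D(\lambda_i)-\lambda_i(8y_i-4)\big)+\kappa'\sum_{i,j}\frac{n_{ij}}N\max\{f_{t_j}(\lambda_i),g_{t_j}(\lambda_i)\}.$$
By (4),
$$\Big|\frac k\kappa\Phi(\lambda)-4\|\lambda-y\|_2^2-\sum_i(1-4y_i^2)\Big|\le8k4^{-D}\le\frac{4^{-T}}8.$$

The ball of radius $2^{-T-1}$ around $y$ lies in $(0,1)^k$. On its boundary $4\|\lambda-y\|_2^2=4^{-T}$, so $\Phi$ is larger there than at $y$. Hence $\Phi$ has a local minimizer $\lambda^*$ inside the ball. By convexity, $\lambda^*$ minimizes $\Gamma(1,\rho\lambda)$ over all $\lambda\ge0$.

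Changing the multiplier of $C^0$ cannot lower $\Gamma$. To see this, note that part 4 contributes between $0$ and $L/2$ to $\hat V^\pi(C^0)$, while part 1 can contribute any amount in $[0,3L/2]$. So every policy can be changed in part 1 to satisfy $\hat V^\pi(C^0)=B_0$. This preserves its Lagrangian value at multiplier $1$ and makes that value independent of the multiplier. Therefore $(1,\rho\lambda^*)$ is dual optimal.

**Step 2: each state reads its count.** In $2^{bj}y_i$, the digits after the $j$-th contribute between $0$ and $1/2$. Also $2^{bj}|\lambda^*_i-y_i|\le1/2$. Hence
$$\|2^{b(j-1)}\lambda_i^*\|=2^{-b}(e_{ij}+x)\quad\text{for some }x\in[-1/2,1].$$
By (4), $f_{t_j}(\lambda^*_i)-g_{t_j}(\lambda^*_i)$ is at least $4^{-T}$ if $(i,j)$ is undersampled, and at most $-4^{-T}$ otherwise. So $+$ is optimal exactly at the undersampled states. At every state $(i,j)$, the wrong action has gap at least $\rho\kappa'4^{-T}$.

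**Step 3: every empirical solution violates $C^0$.** Let $\pi$ be empirically feasible, with empirical reward within $\xi=N^{-\beta}$ of the optimum. Let $q$ be its probability of not quitting. At the dual optimum, all terms on the right of (2) are nonnegative, and they sum to at most $\xi$. Therefore:

- $q\ge1-\xi\ge1/2$;
- $\hat V^\pi(C^0)\ge B_0-\xi$;
- each state $(i,j)$ has empirical occupancy at least $1/(2N)$, so $\pi$ takes the wrong action there with probability at most $2N\xi4^T/(\rho\kappa')\le1/N$.

Among the estimated transitions, only the source affects the value of $C^0$. Thus
$$V^\pi(C^0)-\hat V^\pi(C^0)=\frac{qL}2\sum_{i,j}\Big(\frac1K-\frac{n_{ij}}N\Big)\pi(+|i,j)\ge\frac{qL}2\Big(1-\frac2N\Big)\mathrm{TV}\ge\frac L{96}\sqrt{\frac KN}.$$
Since $L\ge H/7$ and $\xi\le N^{-2}$, we obtain $V^\pi(C^0)-B_0\ge\frac H{1000}\sqrt{K/N}$. As $K\ge d\beta/(1200\ln N)$, Theorem 2 follows. □

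**Remark (no polynomial cover for two constraints).** Take $d=2$ and $\beta=H$. The calculation in Step 2 applies to any string of digits $2^{b-2}\pm2$. As the multiplier varies, the greedy cost-to-go for $C^0$ at the states $(1,j)$ therefore takes every value in $\{0,L/2\}^m$. Every sup-norm cover of radius less than $L/4$ has at least $2^m=2^{\Omega(H/\ln N)}$ elements.

**Corollary 1.** *Let $d\ge2$ and $\epsilon\le1$. Let $\zeta=1$ in relaxed mode and $\zeta\le1/20$ in strict mode, and put $\ell=\ln(dH/(\epsilon\zeta))$. Suppose that $S,A$ are as in Theorem 2, $H\ge c_3\ell$, and $0\le\sigma\le\exp(-c_3\ell^2)$. Then there is*
$$N=\Omega\Big(\frac{d\,\beta(\sigma)H^2}{\epsilon^2\zeta^2\ell^2}\Big)$$
*at which Algorithm 1 fails with probability at least $3/4$ on some instance allowed in Theorem 1. This remains true if step 2 shifts all thresholds by any other common, instance-independent amount.*

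The proof is in Appendix C.2. Together with the unconstrained lower bound, Corollary 1 shows that the relaxed sample complexity in this range is
$$\tilde\Theta\Big(\frac{SAH^3}{\epsilon^2}\big(H+d\min\{H,\ln(1/\sigma)\}\big)\Big),$$
where $\tilde\Theta$ hides no dependence on $\sigma$. For $\sigma=0$, the strict sample complexity is $\tilde\Theta(dSAH^4/(\epsilon^2\zeta^2))$.

## 5 Conclusion

An exact solution of the unmodified empirical CMDP, selected lexicographically and completed greedily, is minimax optimal for any fixed number of constraints. Its worst-case cost grows linearly with that number, and reward perturbation limits the growth by erasing the low-order digits of the multipliers.

Our upper bound uses separate samples at each layer. Our lower bound uses large state and action spaces and exponentially small reward differences. We do not claim tightness for small $S$ or $A$, or for inverse-polynomial $\sigma$.

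## References

Alekh Agarwal, Sham Kakade, and Lin F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

Eitan Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

Anonymous. Plug-in sample complexity for constrained reinforcement learning. Manuscript under review, n.d.

Mohammad Gheshlaghi Azar, Rémi Munos, and Hilbert J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

Peter L. Bartlett, Vitaly Maiorov, and Ron Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

Max Buckley, Konstantinos Papathanasiou, and Andreas Spanopoulos. Primal-dual sample complexity bounds for constrained Markov decision processes with multiple constraints. arXiv:2503.06751, 2025.

Zijun Chen and Zihan Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.

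George B. Dantzig, Alex Orden, and Philip Wolfe. The generalized simplex method for minimizing a linear form under linear inequality restraints. *Pacific Journal of Mathematics*, 5, 1955.

Vitaly Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Aria HasanzadeZonuzy, Dileep Kalathil, and Srinivas Shakkottai. Model-based reinforcement learning for infinite-horizon discounted constrained Markov decision processes. *IJCAI*, 2021.

Gen Li, Yuejie Chi, Yuting Wei, and Yuxin Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. *NeurIPS*, 2022.

Gen Li, Yuting Wei, Yuejie Chi, and Yuxin Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 72, 2024.

Jiří Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

Sobhan Miryoosefi and Chi Jin. A simple reward-free approach to constrained reinforcement learning. *ICML*, 2022.

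Sharan Vaswani, Lin F. Yang, and Csaba Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.

John von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12, 1951.

Yue Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

Dmitry Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

Ming Yin, Yu Bai, and Yu-Xiang Wang. Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. *AISTATS*, 2021.

Zihan Zhang, Yuxin Chen, Jason D. Lee, and Simon S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

## A Parameter Settings

In Section 4.3, taking $c_1$ large makes $N,H,A$ and $m$ exceed any given constant. We then have $\ln N\le b\le3\ln N$, $d/2\le k\le N$ and $L\ge H/7$. The following estimates follow.

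- **Number of outcomes.** $d\beta/(1200\ln N)\le K\le N/(100\ln N)$.
- **Depth.** $D'\le\beta/100+2\log_2N+3\le\beta/50$. Hence $5D'+1\le L$. The four parts occupy $5L+2\le H$ layers.
- **Width.** Each layer needs at most $36K+1\le S$ states.
- **Precision.** $\rho\kappa'4^{-T}/(2N^2)\ge N^{-D'}16^{-D'}/(256N^3)\ge N^{-2D'-4}\ge N^{-\beta}$.
- **Failure probability.** Some gadget fails with probability at most $(12kD'+24KT)\ln^2A/A\le dH^2\ln^2A/A\le1/c_1$. Some count is zero with probability at most $Ke^{-N/K}\le1/N$. Adding the term $e^{-K/72}$ from Lemma 7 gives a total below $1/4$.

## B Technical Lemmas

**Lemma 6** (Matoušek, 2002, Theorem 6.2.1). *For $n\ge p\ge2$, any $n$ real polynomials of degree at most $D$ in $p$ variables realize at most $(50Dn/p)^p$ sign vectors in $\{-,0,+\}^n$.*

By repeating polynomials when $n<p$, the bound $(50Dn)^p$ holds for every $n\ge1$.

**Lemma 7.** *Draw $N\ge2K$ samples from the uniform distribution on $K\ge2$ points. The total variation distance $\mathrm{TV}$ between the empirical and uniform distributions is at least $\frac1{12}\sqrt{K/N}$ with probability at least $1-e^{-K/72}$.*

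*Proof.* A centered count $Z$ has variance $v\ge N/(2K)\ge1$ and fourth moment at most $v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|Z|\ge v^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt v/2$. Hence
$$\mathbb E\,\mathrm{TV}=\frac K{2N}\mathbb E|Z|\ge\frac16\sqrt{K/N}.$$
Changing one sample changes $\mathrm{TV}$ by at most $1/N$, so McDiarmid's inequality gives the claim. □

## C Missing Proofs

### C.1 Proof of Lemma 5

Throughout, the *value* $V$ of a state is its empirical optimal value for $r-\sum_i\lambda_ic^i$. Unspecified rewards and costs are zero. Every layer has a null state $o$, which leads to the next null state and has value zero.

**An exact biased coin.** For states $v,v'$ in the same layer, define a state $\mathsf G(v,v')$ two layers earlier. It has $A$ identical actions, each with reward $-1/(8N)$. With probability $p=\ln A/(AN)$, an action moves to a relay that pays $1/8$ and continues to $v$. Otherwise it moves to a relay that pays zero and continues to $v'$.

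An action whose rare outcome was sampled $n$ times has Q-value
$$V(v')-\frac1{8N}+\frac nN\Big(\frac18+V(v)-V(v')\Big).$$
If $|V(v)|,|V(v')|\le1/16$, this is nondecreasing in $n$. The largest of the $A$ counts equals one, except with probability at most
$$(1-p)^{AN}+A\binom N2p^2\le\frac1A+\frac{\ln^2A}{2A}\le\frac{\ln^2A}A.$$
When it equals one, $\mathsf G(v,v')$ has value exactly $\frac1NV(v)+(1-\frac1N)V(v')$. This event does not depend on $\lambda$.

**An exact average.** Let $\mathsf{Av}(v,v')=\mathsf G(\mathsf G(o,v),\mathsf G(v',o))$. It uses three coins and four layers. When the coins are exact, its value is
$$\omega\,\frac{V(v)+V(v')}2,\qquad\omega=\frac2N\Big(1-\frac1N\Big)\in\Big[\frac1N,1\Big].$$

**The circuit.** Put $\kappa_t=\kappa\omega^{t-D}\le1/64$. We represent each node at level $t$ by a state whose value is $\kappa_t$ times that node. All these values lie in $[-1/16,1/16]$, as the coins require.

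- For $\alpha+\alpha'\lambda_i$, use a state with reward $\kappa_0\alpha$ and cost $c^i=-\kappa_0\alpha'$, followed by null states.
- For $(v+v')/2+\alpha$ at level $t+1$, use a state with reward $\kappa_{t+1}\alpha$ that moves to $\mathsf{Av}(v,v')$.
- For $\max\{v,v'\}$, use a state that chooses between $\mathsf{Av}(v,v)$ and $\mathsf{Av}(v',v')$.

Since $\kappa_{t+1}=\omega\kappa_t$, induction shows that the output state has value $\kappa F(\lambda)$.

The construction takes $5D+1$ layers, which we pad to $L$ with null states. It has at most $8W+1$ states per layer and at most $6WD$ coins. Only the states at level $0$ carry costs. A union bound over the coins finishes the proof. □

### C.2 Proof of Corollary 1

Set $\beta=\min\{H,\ln(1/\sigma)/(4\ell)\}$ and $N=\lfloor c_4d\beta H^2/(\epsilon^2\zeta^2\ell)\rfloor$. Choose $c_4$ small and then $c_3$ large. Then $\ln N\le3\ell$, and the hypotheses of Theorem 2 hold. Its violation bound is at least $3\epsilon\zeta$. Moreover $H\sigma\le\sigma^{3/4}\le N^{-\beta}$, so the output of Algorithm 1 is accurate enough for Theorem 2 to apply.

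Suppose the algorithm uses $B'_i=B_i-t$. We first rule out large shifts with a deterministic one-state instance whose actions have rewards $0$ and $1$. All constraints except the first are vacuous.

- In relaxed mode, take $C^1=R$ and $B_1=H/2$. The algorithm fails unless $|t|\le\epsilon$.
- In strict mode, take $C^1=2\zeta R$ and $B_1=\zeta H$. The Slater number is $\zeta$, and the algorithm fails unless $0\le t\le2\epsilon\zeta$.

For the remaining values of $t$, take the instance of Theorem 2 and add $t$ to its thresholds. It stays feasible, and in strict mode its Slater number stays at least $1/20$. The algorithm now uses exactly the thresholds of Theorem 2. With probability at least $3/4$, its output therefore violates a constraint by at least $3\epsilon\zeta-t$. This exceeds $\epsilon$ in relaxed mode and is positive in strict mode. □
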